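# The Sharp Label Threshold for Stratified Prediction-Powered Linear Regression with Chosen Labels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives a finite-sample theory of stratified prediction-powered inference (PPI) that holds down to one label per stratum. The manuscript [1] argues that the error of stratified PPI should be governed by the smallest residual variance available in each stratum. The corrections that attain this variance are unknown, and they must be learned from the same few labels. We ask what this costs.

We work with a fixed pool whose labels are arbitrary. Stratum $k$ has a prescribed quota of $n_k$ labels, and the analyst may choose at random which units receive them. The main results are as follows.

- **A sufficient budget (Theorem 1).** Let $By$ be a linear target and $Hy$ a linear fit to the full label vector $y$. Suppose that, in every stratum, the squared column norms of $B$ and $H$ sum to at most $n_k^2/(n_k+1)$. Then some exactly unbiased estimator meets all quotas and has mean squared error at most $\|y-Hy\|_2^2$ for every $y$.
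- **The threshold is exact (Theorem 2).** It cannot be raised for any value of $n_k$, even if the unbiased procedure is adaptive and nonlinear.
- **The minimax risk (Theorem 3).** For least-squares fits, one convex program gives the minimax risk of unbiased estimation, up to a factor $1-\epsilon$, in the worst case over pools with given stratum Gram matrices. The lower bound requires quotas proportional to the stratum sizes and a target of large effective dimension.
- **Oracle stratified PPI (Theorem 4).** Suppose an oracle knows the best $d$ regression slopes and the best tuning parameter in each of $K$ strata. Its second-moment variance bound is attained, without bias, with fewer than $d+3K$ additional labels.

The idea is that a few exact labels can be as informative as a noisy copy of all the labels. It is enough that each quota cover the degrees of freedom that the noisy copy uses in that stratum. We prove this for every Gaussian prior, for all strata at once, and then remove the prior by convex duality.

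The guarantees concern mean squared error. The sampling rules exist for any number of strata. We give a polynomial-time construction only for fixed $K$, with an arbitrarily small additive error.

## 2 Related Work

PPI and its tuned form are due to [2, 3]. Stratified PPI [4] and active inference [6] have asymptotic guarantees, as does the classical theory of regression estimators in surveys [8]. See [7] for recent work on stratified designs with surrogate outcomes. Mani et al. [5] show that tuning can make PPI worse than the labeled-only estimator in small samples.

The closest results concern least squares with chosen labels and no quotas. Unbiased estimators reach excess loss ratio $\epsilon$ with $O(d\log N+d/\epsilon)$ labels [9], or $O(d\log d+d/\epsilon)$ labels [10]. Biased estimators need $O(d/\epsilon)$ labels [11, 12]. These results do not control the number of labels in each stratum. Our bounds impose every quota exactly, contain no logarithm or unspecified constant, and allow any linear fit.

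The proof borrows several ideas. Expected conditional covariances are known for determinantal sampling of random size [13] and of fixed total size [14, 15]. Determinants under partition constraints are studied in [16, 17]. Extracting coefficients of a stable polynomial one variable at a time goes back to Gurvits [18]. Tracking its logarithmic derivatives is the barrier method of Marcus, Spielman and Srivastava [19]. The number $n^2/(n+1)$ enters through Darroch's rule for the mode of a sum of Bernoulli variables [20], which we reprove in the form needed.

## 3 Preliminaries

The pool $\{1,\dots,N\}$ is partitioned into strata $I_1,\dots,I_K$ of sizes $N_k$. Let $E_k$ be the coordinate projection onto $I_k$. Given integer quotas $1\le n_k\le N_k$, define

$$\nu_k:=\frac{n_k^2}{n_k+1}>n_k-1,\qquad \mathcal S:=\{S:\ |S\cap I_k|=n_k\text{ for all }k\}.$$

The labels form an unknown vector $y\in\mathbb R^N$, and the target is $By$ for a known $B\in\mathbb R^{d\times N}$. In regression, $B=(X^\top X)^{-1}X^\top$.

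**Procedures.** A *procedure* reads at most $n_k$ labels in stratum $k$, possibly adaptively and at random, and returns $\hat T$. It is *unbiased* if $\mathbb E\hat T=By$ for every $y$.

A *linear rule* is a finitely supported law of pairs $(S,A)$, fixed before any label is read. Here $S\in\mathcal S$, and the columns of $A\in\mathbb R^{d\times N}$ vanish outside $S$. The rule returns $Ay$.

**Two conditional covariances.** Let $L\succ0$ and $Q:=L^{-1}$. Let $V:=\sum_kv_kE_k$ with all $v_k>0$. Write $Q_T$ for a principal submatrix, and define

$$\Gamma_S:=(Q_{S^c})^{-1}\text{ padded with zeros},\qquad \Gamma:=(Q+V^{-1})^{-1},\qquad \ell_k(L,V):=\frac{\operatorname{tr}(E_k\Gamma)}{v_k}.$$

If $y\sim\mathcal N(0,L)$, then $\Gamma_S$ is its covariance given $y_S$. The matrix $\Gamma$ is its covariance given a copy of $y$ corrupted by independent $\mathcal N(0,V)$ noise. The number $\ell_k$ counts the degrees of freedom that the noisy copy uses in stratum $k$.

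Minimizing a quadratic gives

$$x^\top\Gamma x=\min_{a+b=x}\big(a^\top Va+b^\top Lb\big).\tag{1}$$

**The risk program.** For $R\succeq0$, set

$$\Psi(B,R):=\sup\big\{\operatorname{tr}(BVB^\top):\ \operatorname{tr}(RL)\le1,\ \ \operatorname{tr}(E_k\Gamma)\ge\nu_kv_k\text{ for all }k\big\},\tag{2}$$

where the supremum is over $L,V$ as above. By (1), $\Gamma$ is jointly concave in $(L,V)$, so (2) is a convex program.

**Stable polynomials.** A real polynomial is *stable* if it has no zero whose coordinates all lie in the open upper half-plane. Differentiating, or setting a variable to a real number, produces a stable polynomial or the zero polynomial [21, Lemma 2.4].

## 4 Finite Sample Bound under Stratum Quotas

**Theorem 1 (Finite-sample error bound under quotas).** *Suppose that:*

- **A1. Quotas:** *The strata and the quotas $1\le n_k\le N_k$ are fixed.*
- **A2. Budget:** *The matrices $B\in\mathbb R^{d\times N}$ and $H\in\mathbb R^{N\times N}$ satisfy*

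$$\|BE_k\|_F^2+\|HE_k\|_F^2\le\frac{n_k^2}{n_k+1}\qquad\text{for every }k.$$

*Then there is a linear rule such that, for every $y\in\mathbb R^N$,*

$$\mathbb E[Ay]=By,\qquad \mathbb E\|Ay-By\|_2^2\le\|y-Hy\|_2^2.\tag{3}$$

*More generally, under A1 alone, if $R\succeq0$ and $\Psi(B,R)<\infty$, then some unbiased linear rule satisfies*

$$\mathbb E\|Ay-By\|_2^2\le\Psi(B,R)\,y^\top Ry\qquad\text{for every }y.\tag{4}$$

The proof rests on the following comparison. Part (b) is used in Section 5.

**Lemma 1 (Exact labels versus noisy labels).** *Draw $S\in\mathcal S$ with probability proportional to $\det Q_{S^c}$.*

*(a) If $\ell_k(L,V)\le\nu_k$ for all $k$, then $\mathbb E\Gamma_S\preceq\Gamma$.*

*(b) If $\ell_k(L,V)\ge n_k+1$ for all $k$, then $\mathbb E\Gamma_S\succeq\Gamma$.*

*Proof.* **Step 1: A coefficient inequality.** Let $q(z)=\sum_iq_iz^i$ be a positive multiple of $\prod_j(z+\alpha_j)$, with all $\alpha_j>0$. For $t>0$, put

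$$\mu(q):=\frac{tq'(t)}{q(t)}=\sum_j\frac{t}{t+\alpha_j}.$$

We claim that, for every integer $n\ge1$,

$$\mu(q)\le\frac{n^2}{n+1}\ \Longrightarrow\ tq_n\le q_{n-1},\qquad\quad \mu(q)\ge n\ \Longrightarrow\ tq_n\ge q_{n-1}.\tag{5}$$

Both implications are trivial when $\deg q<n$, so assume $\deg q\ge n$. Let $x_j=t/\alpha_j$, and let $e_i$ be the elementary symmetric polynomials. Then

$$\rho:=\frac{tq_n}{q_{n-1}}=\frac{e_n(x)}{e_{n-1}(x)}.$$

Write $x_{-j}$ for $x$ without its $j$th entry, take $e_{-1}=0$, and define

$$u_j=\frac{x_je_{n-1}(x_{-j})}{e_n(x)},\qquad u_j'=\frac{x_je_{n-2}(x_{-j})}{e_{n-1}(x)},\qquad \delta_j=u_j-u_j'.$$

We have $0<u_j\le1$, $\sum_ju_j=n$ and $\sum_j\delta_j=1$. Newton's inequality $e_{n-1}^2\ge e_ne_{n-2}$, applied to $x_{-j}$, gives $\delta_j\ge0$.

Since $1-u_j'=e_{n-1}(x_{-j})/e_{n-1}(x)$, we also have $u_j/(1-u_j')=x_j/\rho$. Therefore

$$\sum_j\frac{x_j}{\rho+x_j}=\sum_j\frac{u_j}{1+\delta_j}.$$

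The right side is at most $n$. By Cauchy–Schwarz it is at least

$$\frac{n^2}{n+\sum_ju_j\delta_j}\ge\frac{n^2}{n+1}.$$

The left side is strictly smaller than $\mu(q)=\sum_jx_j/(1+x_j)$ if $\rho>1$, and strictly larger if $\rho<1$. This proves (5).

**Step 2: The generating polynomial.** Fix $W\succeq0$ and define

$$P_0(z_1,\dots,z_K,s):=\det\Big(Q+\sum_kz_kE_k+sW\Big).$$

This polynomial is stable. Indeed, when all variables lie in the upper half-plane, the matrix has positive definite imaginary part and is invertible.

Let $P_j$ be the coefficient of $z_j^{n_j}$ in $P_{j-1}$. Expanding the determinant gives

$$P_j=\sum_S\det\Big(Q+\sum_{k>j}z_kE_k+sW\Big)_{S^c},$$

where $S$ ranges over the subsets of $I_1\cup\dots\cup I_j$ that meet the first $j$ quotas. Thus $P_j$ is positive and coordinatewise nondecreasing on the nonnegative orthant. It is also stable, because it arises by differentiating and setting variables to zero.

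Call $z_k=t_k:=1/v_k$, $s=0$ the *base point*. At that point,

$$t_k\partial_{z_k}\log P_0=\ell_k,\qquad \partial_s\log P_0=\operatorname{tr}(W\Gamma),\qquad \partial_s\log P_K=\mathbb E\operatorname{tr}(W\Gamma_S).\tag{6}$$

**Step 3: Imposing one quota at a time.** Assume the hypothesis of (a). We show by induction on $j$ that, at the base point,

$$\partial_x\log P_j\le\partial_x\log P_{j-1}\qquad\text{for each }x\in\{z_{j+1},\dots,z_K,s\}.\tag{7}$$

Write $z=z_j$, $t=t_j$ and $n=n_j$. Fix all variables other than $z$ and $x$ at their base values, and let $x_0$ be the base value of $x$. Define

$$p(z):=P_{j-1}(z,x_0),\qquad \psi(z):=\frac{\partial_xP_{j-1}(z,x_0)}{p(z)}.$$

The polynomial $p$ has degree $N_j$, and all its roots are real and negative. The earlier cases of (7) give $\mu(p)\le\ell_j\le\nu_j$.

If $\operatorname{Im}z>0$, every root $\zeta$ of $P_{j-1}(z,\cdot)$ has $\operatorname{Im}\zeta\le0$. Hence $\psi(z)=\sum_\zeta(x_0-\zeta)^{-1}$ has nonpositive imaginary part. A real rational function with this property has only simple real poles with positive residues, and its polynomial part is affine with nonpositive slope. Since $\psi\ge0$ on $(0,\infty)$, the slope is zero. Thus

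$$\psi(z)=c_0+\sum_i\frac{c_i}{z+\alpha_i},\qquad c_i\ge0,$$

where each $-\alpha_i$ is a root of $p$.

Put $q^{(i)}(z)=p(z)/(z+\alpha_i)$, so that $\mu(p)-1\le\mu(q^{(i)})\le\mu(p)$. Writing $[z^n]$ for coefficient extraction and using (5),

$$\partial_x\log P_j=\frac{[z^n](\psi p)}{[z^n]p}=c_0+\sum_i\frac{c_i\,q_n^{(i)}}{\alpha_iq_n^{(i)}+q_{n-1}^{(i)}}\le c_0+\sum_i\frac{c_i}{\alpha_i+t}=\psi(t).$$

This is (7). Taking $x=s$ and using (6) gives $\mathbb E\operatorname{tr}(W\Gamma_S)\le\operatorname{tr}(W\Gamma)$ for all $W\succeq0$, which proves (a).

For (b), run the same induction with (7) reversed. It gives $\mu(p)\ge n+1$ and hence $\mu(q^{(i)})\ge n$. The second implication in (5) then reverses the last displayed inequality. $\square$

*Proof of Theorem 1.* We first prove (4), writing $\Psi=\Psi(B,R)$.

**Step 1: Matching the noise to the quotas.** Fix $L\succ0$ and consider

$$\xi\in\mathbb R^K\ \longmapsto\ \log\det\Big(Q+\sum_ke^{\xi_k}E_k\Big)-\sum_k\nu_k\xi_k.$$

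This function is at least $\sum_k[N_k\log(\lambda_{\min}(Q)+e^{\xi_k})-\nu_k\xi_k]$. It is therefore coercive, since $0<\nu_k<N_k$.

At a minimizer, $v_k=e^{-\xi_k}$ satisfies $\ell_k(L,V)=\nu_k$ for all $k$. Scaling $L$ and $V$ together leaves $\ell_k$ unchanged, so (2) gives

$$\operatorname{tr}(BVB^\top)\le\Psi\operatorname{tr}(RL).\tag{8}$$

**Step 2: A good sample for each pair of multipliers.** Fix also $\Lambda\in\mathbb R^{d\times N}$, which will be the multiplier for unbiasedness. Define

$$F:=B-\Lambda Q,\qquad A_S:=F(I-\Gamma_SQ),\qquad Z_S:=A_S-B.$$

The columns of $A_S$ vanish outside $S$. We have $Z_S+\Lambda Q=-F\Gamma_SQ$ and $\Gamma_SQ\Gamma_S=\Gamma_S$. Completing the square therefore gives

$$\operatorname{tr}(LZ_S^\top Z_S)+2\operatorname{tr}(\Lambda Z_S^\top)=\operatorname{tr}(F\Gamma_SF^\top)-\operatorname{tr}(\Lambda Q\Lambda^\top).$$

By Lemma 1(a), followed by (1) applied to each row of $F$,

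$$\mathbb E\operatorname{tr}(F\Gamma_SF^\top)\le\operatorname{tr}(F\Gamma F^\top)\le\operatorname{tr}(BVB^\top)+\operatorname{tr}(\Lambda Q\Lambda^\top).$$

Together with (8), this shows that some $S\in\mathcal S$ satisfies

$$\operatorname{tr}(LZ_S^\top Z_S)+2\operatorname{tr}(\Lambda Z_S^\top)\le\Psi\operatorname{tr}(RL).\tag{9}$$

**Step 3: The attainable moments form a closed convex set.** Let $\mathcal C$ consist of all pairs $(\mathbb EZ,G)$, where $Z=A-B$ for a linear rule and $G$ is a symmetric matrix with $G\succeq\mathbb E[Z^\top Z]$. Mixing rules shows that $\mathcal C$ is convex.

Replacing $Z$ by $\mathbb E[Z\mid S]$ preserves its mean and decreases its second moment. We may thus describe a rule by one probability $p_S$ and one matrix $Z_S$ for each $S$.

Along a convergent sequence in $\mathcal C$, the numbers $p_S\|Z_S\|_F^2$ are bounded. Pass to a subsequence on which every $p_S$ converges, and on which $Z_S$ converges whenever the limit of $p_S$ is positive. If $p_S\to0$, then $p_SZ_S\to0$, and discarding that term only lowers the second moment. The limiting rule shows that $\mathcal C$ is closed.

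**Step 4: Removing the prior.** Suppose $(0,\Psi R)\notin\mathcal C$. Strict separation gives $\Lambda$, a symmetric $L$ and $\delta>0$ such that

$$\operatorname{tr}(LG)+2\operatorname{tr}(\Lambda Y^\top)\ge\Psi\operatorname{tr}(RL)+\delta\qquad\text{for all }(Y,G)\in\mathcal C.$$

Because $G$ can be increased without bound, $L\succeq0$. Adding a small multiple of $I$ to $L$ preserves the inequality with $\delta/2$, so we may take $L\succ0$. This contradicts (9). Hence $(0,\Psi R)\in\mathcal C$, which is (4).

**Step 5: Using the budget condition.** Take $R=(I-H)^\top(I-H)$. Choosing $a=H^\top x$ in (1) gives

$$\Gamma\preceq HVH^\top+(I-H)L(I-H)^\top.$$

Taking traces, every feasible pair in (2) satisfies

$$\sum_k\big(\nu_k-\|HE_k\|_F^2\big)v_k\le\operatorname{tr}(RL)\le1.\tag{10}$$

Under A2, the left side is at least $\sum_k\|BE_k\|_F^2v_k=\operatorname{tr}(BVB^\top)$. Thus $\Psi\le1$, and (3) follows. $\square$

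**Proposition 1 (Construction for fixed $K$).** *Assume A1–A2 and let $0<\epsilon<1$. An exactly unbiased linear rule with mean squared error at most $\|y-Hy\|_2^2+\epsilon\|y\|_2^2$ can be computed with $N^{O(K)}\operatorname{poly}(d,1/\epsilon)$ real arithmetic operations and symmetric eigendecompositions.*

*Proof.* Given $(L,\Lambda)$, we can find a set satisfying (9) by the method of conditional expectations. Indeed, the mean of $\operatorname{tr}(F\Gamma_SF^\top)$ given $S\supseteq S_0$ is a ratio of two coefficients of

$$\det\Big(Q+\sum_kz_kE_k+sF^\top F\Big)_{S_0^c}.$$

Interpolation computes these coefficients in $N^{O(K)}$ operations, as in [16]. Since $\Psi\le1$, the resulting $Z=Z_S$ satisfies

$$g_Z(L,\Lambda):=\operatorname{tr}\big(L(Z^\top Z-R)\big)+2\operatorname{tr}(\Lambda Z^\top)\le0.$$

Let $\eta=\epsilon/(37N^4)$. Run projected online gradient ascent on the set $\{\eta I\preceq L\preceq I,\ \|\Lambda\|_F\le1\}$, with these linear functions as payoffs. Since $\operatorname{tr}R\le4N$, each response obeys $\eta\|Z\|_F^2\le4N+2\|Z\|_F$.

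The regret after $T$ rounds is $O(\sqrt T)$ times the diameter of the set and the largest gradient norm [22]. After $\operatorname{poly}(N/\eta)$ rounds, the average payoff is therefore at most $\eta$ on the whole set.

Let $\bar Z$ and $\bar G$ be the averages of $Z$ and $Z^\top Z$. Evaluating the average payoff at $L=\eta I+(1-\eta)xx^\top$ with $\|x\|_2\le1$, and maximizing over $\Lambda$, gives

$$\|\bar Z\|_F\le\rho:=3N\eta,\qquad \bar G\preceq R+10N\eta I.$$

With probability $1-\rho$, use a uniformly chosen response. Otherwise, use the inverse-probability estimator of $(B-(1-\rho)\bar Z/\rho)y$ based on one uniform unit per stratum, filling the quotas arbitrarily. The mixture is unbiased. The second branch has $\|A-B\|_F^2\le9N^3$, so the total excess over $R$ is at most $37N^4\eta I=\epsilon I$. $\square$

## 5 Matching Lower Bounds

Let $c^*(B,R)$ be the infimum of the constants $c$ for which some unbiased procedure satisfies

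$$\mathbb E\|\hat T-By\|_2^2\le c\,y^\top Ry\qquad\text{for all }y.$$

Adaptive and nonlinear procedures are included.

**Lemma 2.** *If $c^*(B,R)<\infty$, then for every $L\succ0$ and $\Lambda$, with $F=B-\Lambda Q$,*

$$c^*(B,R)\operatorname{tr}(RL)\ge\min_{S\in\mathcal S}\operatorname{tr}(F\Gamma_SF^\top)-\operatorname{tr}(\Lambda Q\Lambda^\top).$$

*Proof.* Take a procedure with constant $c$. We may assume that it fills every quota. Draw $y\sim\mathcal N(0,L)$. By unbiasedness, $\hat T-By$ is uncorrelated with $\Lambda Qy$, so

$$\mathbb E\|\hat T-Fy\|_2^2\le c\operatorname{tr}(RL)+\operatorname{tr}(\Lambda Q\Lambda^\top).$$

Given the random seed, the event that the labeled set equals $S$ depends only on $y_S$. The covariance of $y$ given everything observed is therefore $\Gamma_S$. Hence the left side is at least $\min_S\operatorname{tr}(F\Gamma_SF^\top)$. $\square$

**Theorem 2 (The threshold is exact).** *Fix a stratum with $n_k<N_k$. If the threshold in A2 for that stratum is replaced by any larger number, then there are $B$ and $H$ satisfying the weakened condition for which no unbiased procedure has mean squared error at most $\|y-Hy\|_2^2$ for all $y$.*

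*Proof.* Write $n=n_k$. Support $B$, $H$ and $y$ on $n+1$ units of the stratum. This reduces the claim to $K=1$ and $N=n+1$. Set

$$u=\frac{\mathbf 1}{\sqrt{n+1}},\qquad B=\beta u^\top,\qquad H=\frac n{n+1}(I-uu^\top).$$

Then $\|B\|_F^2+\|H\|_F^2=\beta^2+n^3/(n+1)^2$, which equals $n^2/(n+1)$ at $\beta=n/(n+1)$.

Apply Lemma 2 with

$$R=(I-H)^2,\qquad L=I-uu^\top+\tau uu^\top,\qquad \Lambda=-\frac\beta nu^\top,$$

where $\tau>0$. Each $S$ omits one unit, and each diagonal entry of $Q$ equals $(n+1/\tau)/(n+1)$. If $c^*\le1$, we obtain

$$\frac n{(n+1)^2}+\tau\ \ge\ \frac{\beta^2}{n^2}\Big(n+\frac1\tau\Big)-\frac{\beta^2}{n^2\tau}=\frac{\beta^2}n.$$

Letting $\tau\to0$ forces $\beta\le n/(n+1)$. Any slightly larger $\beta$ gives the required example. $\square$

We next show that the program (2) describes the risk for general configurations of strata. Let $\mathcal O$ be the group of orthogonal matrices that commute with every $E_k$. Two feature matrices have the same Gram matrix in every stratum exactly when they differ by left multiplication by some $O\in\mathcal O$. This change replaces a least-squares pair $(B,R)$ by $(BO^\top,ORO^\top)$ and leaves $\Psi$ unchanged.

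**Theorem 3 (Minimax risk for given stratum Gram matrices).** *For all $\gamma,\epsilon\in(0,1)$ there is $C=C(\gamma,\epsilon)$ with the following property. Let $B\ne0$, let $H$ be an orthogonal projection, and put $R=I-H$, $h_k=\operatorname{tr}(E_kH)$ and $N_{\min}=\min_kN_k$. Suppose that:*

*(i) $h_k+\gamma N_k\le n_k\le(1-\gamma)N_k$ for every $k$;*

*(ii) $\|B\|_F/\|B\|_{\mathrm{op}}\ge CN/N_{\min}$.*

*Then*

$$(1-\epsilon)\,\Psi(B,R)\ \le\ \sup_{O\in\mathcal O}c^*(BO^\top,ORO^\top)\ \le\ \Psi(B,R).$$

For equal strata and an isotropic design, (ii) reads $d\ge C^2K^2$.

*Proof.* The upper bound is Theorem 1. For the lower bound, fix a small $\eta\in(0,1/2)$. The constants $C_1,C_2,\dots$ depend only on $\gamma$ and $\eta$. Since $\|B\|_F\le\sqrt N\|B\|_{\mathrm{op}}$, condition (ii) implies $N_{\min}\ge C$. We take $C\ge4/(\eta\gamma)$.

**Step 1: The size of feasible points.** We have $\nu_k-h_k\ge\gamma N_k/2$. By (10), every feasible $V$ satisfies $\operatorname{tr}V\le2/\gamma$. Also, the pair $L=I/N$, $V=\gamma I/N$ is feasible by (i). Hence

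$$\|V\|_{\mathrm{op}}\le\frac2{\gamma N_{\min}},\qquad \frac{\gamma\|B\|_F^2}N\le\Psi<\infty.\tag{11}$$

**Step 2: A well-conditioned prior.** Choose a feasible $(L_0,V)$ with $\operatorname{tr}(BVB^\top)\ge(1-\eta)\Psi$. Define

$$M_0:=I-(I+V^{-1/2}L_0V^{-1/2})^{-1},\qquad M:=(1-\eta)M_0+\eta(1-\gamma/2)I.$$

Set $\tilde Q:=M^{-1}-I$ and $L:=V^{1/2}\tilde Q^{-1}V^{1/2}$. The spectrum of $\tilde Q$ lies in $[\eta\gamma/2,\,2/\eta]$, and the pair $(L,V)$ has $\Gamma=V^{1/2}MV^{1/2}$.

Feasibility of $(L_0,V)$ gives $\operatorname{tr}(E_kM_0)\ge\nu_k$, so

$$\ell_k(L,V)=\operatorname{tr}(E_kM)\ge n_k-1+\eta\gamma N_k/2\ge n_k+1.\tag{12}$$

Moreover, $I-M\succeq(1-\eta)(I-M_0)$ implies $L\preceq(L_0+\eta V)/(1-\eta)$. Therefore

$$\operatorname{tr}(RL)\le\frac{1+2\eta/\gamma}{1-\eta}.\tag{13}$$

Take $\Lambda=-BV$. Then $F=BV^{1/2}M^{-1}V^{-1/2}$, and substitution gives

$$\operatorname{tr}(F\Gamma F^\top)-\operatorname{tr}(\Lambda Q\Lambda^\top)=\operatorname{tr}(BVB^\top).\tag{14}$$

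**Step 3: A rotation that makes all samples nearly equivalent.** Replace $(B,R,L,\Lambda)$ by $(BO^\top,ORO^\top,OLO^\top,\Lambda O^\top)$. Relations (12)–(14) are unchanged. Let $O_T$ consist of the rows of $O$ indexed by $T=S^c$. The quantity $\operatorname{tr}(F\Gamma_SF^\top)$ becomes

$$g_S(O)=\operatorname{tr}\big[W\,O_T^\top(O_T\tilde QO_T^\top)^{-1}O_T\big],\qquad W:=M^{-1}V^{1/2}B^\top BV^{1/2}M^{-1}.$$

The spectral bounds on $\tilde Q$, together with the identity $Y^{-1}-Z^{-1}=Y^{-1}(Z-Y)Z^{-1}$, show that $g_S$ is $C_1\|W\|_F$-Lipschitz in the Frobenius norm.

Draw $O$ from Haar measure on $\prod_k\mathrm{SO}(N_k)$. An $a$-Lipschitz function on this group deviates from its mean by more than $r$ with probability at most

$$2\exp\big(-(N_{\min}-2)r^2/(24a^2)\big)$$

by [23, Theorem 5.17]. The function $g_S$ depends only on the row space of $O_T$, whose law is the same for all $S\in\mathcal S$. Thus all the $g_S$ have the same mean. A union bound over at most $2^N$ sets yields an $O$ with

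$$\max_Sg_S(O)-\min_Sg_S(O)\le C_2\|W\|_F\sqrt{N/N_{\min}}.$$

By (11),

$$\|W\|_F\le\|M^{-1}\|_{\mathrm{op}}^2\|BV^{1/2}\|_{\mathrm{op}}\|BV^{1/2}\|_F\le C_3\sqrt{\frac N{N_{\min}}}\,\frac{\|B\|_{\mathrm{op}}}{\|B\|_F}\,\Psi.$$

For $C$ large, condition (ii) therefore bounds the difference between the maximum and the minimum by $\eta\Psi$.

**Step 4: Combining the bounds.** By (12) and Lemma 1(b), $\max_Sg_S(O)\ge\operatorname{tr}(F\Gamma F^\top)$. Lemma 2, (13) and (14) now give

$$c^*(BO^\top,ORO^\top)\ge\frac{(1-2\eta)(1-\eta)}{1+2\eta/\gamma}\,\Psi.$$

Choosing $\eta$ small in terms of $\gamma$ and $\epsilon$ completes the proof. $\square$

The program has explicit bounds when the sampling fractions are small.

**Proposition 2.** *Let $H$ be an orthogonal projection, with $R$ and $h_k$ as in Theorem 3. If $\nu_k>h_k$ and $n_k\le\kappa N_k$ for all $k$, where $\kappa<1/3$, then*

$$(1-3\kappa)\,\frac{\sum_k\|BE_k\|_F^2}{\sum_k(\nu_k-h_k)}\ \le\ \Psi(B,R)\ \le\ \max_k\frac{\|BE_k\|_F^2}{\nu_k-h_k}.$$

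*Proof.* The upper bound follows from (10). For the lower bound, set

$$\delta_k=\frac{\nu_k-h_k}{(1-3\kappa)N_k},\qquad D=\sum_k\delta_kE_k,\qquad V=\frac I{\operatorname{tr}D},\qquad L=\frac{D+\tau H}{\operatorname{tr}D}.$$

Then $\operatorname{tr}(RL)\le1$. As $\tau\to\infty$, with $+$ denoting the pseudoinverse,

$$V^{-1}\Gamma\ \longrightarrow\ I-(R+RDR)^+\ \succeq\ H+\frac{RDR}{1+\max_k\delta_k}.$$

We have $\operatorname{tr}(E_kRDR)\ge\delta_k(N_k-2h_k)>\delta_k(1-2\kappa)N_k$, and $1+\max_k\delta_k\le(1-2\kappa)/(1-3\kappa)$. Hence $\ell_k>\nu_k$ for large $\tau$. The pair is then feasible, with value $\|B\|_F^2/\operatorname{tr}D$. $\square$

## 6 Finite-Sample Analysis of Stratified PPI with Learned Corrections

Let $X\in\mathbb R^{N\times d}$ contain the pool covariates, and let $f\in\mathbb R^N$ contain the predictions. The target is the coefficient that full labeling would give:

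$$\theta_N:=By,\qquad B=(X^\top X)^{-1}X^\top.$$

Write $b_i$ for the $i$th column of $B$.

Our benchmark is an oracle form of stratified PPI. It corrects the predictions to $f+\Phi\beta$, where $\Phi$ is a known matrix with rows $\varphi_i^\top$. It draws $m_k$ independent units from stratum $k$ with probabilities $\pi_i$, and returns

$$B(f+\Phi\beta)+\sum_k\frac1{m_k}\sum_{i\text{ drawn from }I_k}\frac{b_i}{\pi_i}\,(y_i-f_i-\varphi_i^\top\beta).$$

Its mean squared error is at most

$$\mathcal V(\beta):=\sum_k\frac1{m_k}\sum_{i\in I_k}\frac{\|b_i\|_2^2}{\pi_i}\,(y_i-f_i-\varphi_i^\top\beta)^2,$$

with equality when the vectors $b_i(y_i-f_i-\varphi_i^\top\beta)$ sum to zero in every stratum. The oracle chooses $\beta$ after seeing all $N$ labels.

### 6.1 Assumptions

- **(B1)** The matrix $X$ has full column rank and no zero row. The vectors $f$ and $y$ are arbitrary.
- **(B2)** The strata, the matrix $\Phi$, a penalty matrix $J\succeq0$, real numbers $m_k>0$, and probabilities $\pi_i>0$ summing to one in each stratum are fixed before labeling.
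- **(B3)** The quotas satisfy $m_k+h_k\le\nu_k$. Here $h_k:=\|HE_k\|_F^2$, with

$$H:=\Omega^{1/2}\Phi(\Phi^\top\Omega\Phi+J)^+\Phi^\top\Omega^{1/2},$$

and $\Omega$ is diagonal with $\Omega_{ii}:=\|b_i\|_2^2/(m_k\pi_i)$ for $i\in I_k$.

Since $0\preceq H\preceq I$, we have $\sum_kh_k\le\operatorname{rank}\Phi$. When $J=0$, the number $h_k$ is the total leverage of stratum $k$ in the weighted regression on $\Phi$.

### 6.2 Main finite-sample bound

**Theorem 4 (Oracle bound for stratified PPI).** *Under (B1)–(B3), there is a linear rule with exactly $n_k$ labels in stratum $k$ such that the estimator $\hat\theta:=Bf+A(y-f)$ satisfies, for every $y$,*

$$\mathbb E\hat\theta=\theta_N,\qquad \mathbb E\|\hat\theta-\theta_N\|_2^2\le\min_\beta\big\{\mathcal V(\beta)+\beta^\top J\beta\big\}.\tag{15}$$

*Proof.* Apply Theorem 1 to the vector $r=\Omega^{1/2}(y-f)$, the target matrix $B\Omega^{-1/2}$ and the matrix $H$. Reading $r_i$ is equivalent to reading $y_i$. We have $\|B\Omega^{-1/2}E_k\|_F^2=m_k$, so (B3) is A2. The mean squared error is thus at most

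$$\|(I-H)r\|_2^2\le r^\top(I-H)r=\min_\beta\big\{\|r-\Omega^{1/2}\Phi\beta\|_2^2+\beta^\top J\beta\big\},$$

which is (15). $\square$

If the labels are random and $\theta^*$ is a population parameter, unbiasedness gives, conditionally on the unlabeled data,

$$\mathbb E\|\hat\theta-\theta^*\|_2^2=\mathbb E\|\theta_N-\theta^*\|_2^2+\mathbb E\|\hat\theta-\theta_N\|_2^2.$$

### 6.3 Comparison with oracle and unstratified PPI

**The cost of tuning.** Take $J=0$ and $\Phi=(X,E_1f,\dots,E_Kf)$. The corrected prediction in stratum $k$ is then $\lambda_kf_i+x_i^\top\theta$, with $\theta$ and all the $\lambda_k$ free. The quotas $n_k=\lceil m_k+h_k\rceil+1$ satisfy (B3), and

$$\sum_kn_k<\sum_km_k+d+3K.$$

If a quota exceeds $N_k$, apply Theorem 1 after padding the stratum with zero coordinates. The oracle bound therefore costs fewer than $d+3K$ additional labels, with no tail or conditioning assumption.

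**The variance proxy of [1].** Let $\Phi$ consist of all the $E_kX$ and $E_kf$, with $J=0$, so that $h_k\le d+1$. Take $\pi_i\propto\|b_i\|_2^2$ within each stratum. Write

$$w_k=N_k/N,\qquad \Sigma=X^\top X/N,\qquad \Sigma_k=X^\top E_kX/N_k.$$

For any quotas $n_k\ge d+3$, Theorem 4 gives

$$\mathbb E\|\hat\theta-\theta_N\|_2^2\le\sum_k\frac{w_k^2\operatorname{tr}(\Sigma^{-1}\Sigma_k\Sigma^{-1})}{n_k-d-2}\ \min_\lambda V_k(\lambda).$$

Here $V_k(\lambda)$ is the stratum average of $(y_i-x_i^\top\theta^*-\lambda(f_i-x_i^\top\theta^*))^2$, for any $\theta^*$. This is the pool version of the proxy in [1, Section 6.3], and it is attained without knowing the minimizing $\lambda_k$.

Allowing arbitrary labels matters here. In a correctly specified linear model whose predictions and strata depend only on the covariates, the population version of $V_k$ is minimized at $\lambda=0$.

**Very small quotas.** Let $H$ be the hat matrix of $X$, and suppose its stratum leverages satisfy $h_k<\nu_k$. Apply Theorem 1 to $y-f$, with a multiple of $H$ as the target, and project the estimate onto the columns of $X$. This gives an unbiased estimator with

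$$\mathbb E\|X(\hat\theta-\theta_N)\|_2^2\le\max_k\frac{h_k}{\nu_k-h_k}\ \min_\theta\|y-f-X\theta\|_2^2.$$

With $n$ labels divided equally among $K$ strata of equal leverage, the factor is

$$\frac{d}{n^2/(n+K)-d}.$$

The unstratified case is $K=1$. At the other extreme, with one label per stratum and $n>2d$, the factor is still only $2d/(n-2d)$.

Some control over which units are labeled is necessary for such bounds. Suppose a nonzero vector $X\theta$ vanishes on the sample with positive probability. Then $y=f$ and $y=f+X\theta$ cannot always be distinguished, although the bound demands zero error for both.

**Optimality of the allocation.** Take $J=0$ and $\pi_i\propto\|b_i\|_2^2$, so that $\Omega$ is constant on each stratum. Suppose (B3) holds with equality and $n_k\le\kappa N_k$ with $\kappa<1/3$. Proposition 2 gives $1-3\kappa\le\Psi\le1$ for the weighted problem.

If that problem also meets the conditions of Theorem 3, then no unbiased procedure can multiply the bound (15) by a constant below $(1-\epsilon)(1-3\kappa)$ on every pool with the same stratum Gram matrices. In this sense, the right quota for a stratum is its oracle allocation plus its leverage.
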